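# The largest possible gain from asymmetric kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under integrated mean squared error, an asymmetric kernel never beats its symmetrisation. We determine how much asymmetry can gain under two other losses, when kernels are non-random but may take negative values and depend on the density and the sample size $n$. The largest ratio of the best symmetric risk to the best unrestricted risk is of exact order $n^{1/4}$ in $L^1$, and of exact order $n$ in the supremum norm. We also give an explicit errors-in-variables model with a known error law, in which the density of the observations is to be estimated. There, an asymmetric kernel attains the minimax $L^1$ rate $n^{-1/4}$, whereas the best rate for symmetric kernels is $n^{-1/5}$.

*Keywords:* Density estimation; Asymmetric kernels; Total variation; Minimax rate; Ruzsa's triangle inequality

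*JEL classification:* C13; C14

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R$. By a *kernel* we mean any real integrable function $K$ with $\int K=1$. The bandwidth is absorbed into $K$, so the estimate of $f$ is

$$f_K(x)=\frac1n\sum_{j=1}^nK(x-X_j).$$

Write $K^-(t)=K(-t)$, and call $K$ symmetric if $K=K^-$. We ask how much can be lost by insisting on symmetry.

Abadir and Lawford (2004) argue that asymmetric kernels should be useful when the density is known to be skewed, or when the data carry asymmetric recording errors. They propose a skewed cubic kernel, based on the leading term of the integrated mean squared error (IMSE). That criterion, however, cannot reward asymmetry. Let $\hat u(\xi)=\int \exp(i\xi x)u(x)\,dx$. For $f,K\in L^2$, the IMSE formula of Watson and Leadbetter (1963) shows that replacing $K$ by $(K+K^-)/2$ lowers the IMSE by

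$$\frac1{2\pi}\int(\operatorname{Im}\hat K)^2\Big(|\hat f|^2+\frac{1-|\hat f|^2}{n}\Big)d\xi\ \ge 0. \tag{1}$$

This is the reason for the inadmissibility of asymmetric kernels found by Cline (1988). It holds for every $n$ and every such $f$, skewed or not.

A natural alternative is the $L^1$ error, which is scale-free and controls the error in every estimated probability. Devroye (1988, 1989) gives lower bounds on the $L^1$ risk of general kernels, which may change with $n$. Mynbaev and Martins-Filho (2016) use such kernels to reduce the $L^1$ bias. We know of no earlier bound on the ratio of the symmetric and unrestricted optima.[^1] Since (1) leaves no gain at all, one might expect at most a constant factor in $L^1$.

The next section shows that the largest factor is of order $n^{1/4}$, and finds the whole trade-off between the two risks. Section 3 takes up the errors-in-variables motivation of Abadir and Lawford, with a model in which asymmetry is necessary for a kernel to attain the minimax rate. Section 4 treats the supremum norm, and Section 5 comments on the scope of the results.

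[^1]: The gamma kernels of Chen (2000) are also called asymmetric; see Bouezmarni and Scaillet (2005) for their $L^1$ consistency. Their shape varies with the point of estimation, so they are not convolution kernels and are outside our comparison.

## 2. Asymmetric kernels under $L^1$ loss

Define

$$R_n(f,K)=E\|f_K-f\|_1,\qquad R_n(f)=\inf_KR_n(f,K),\qquad S_n(f)=\inf_{K=K^-}R_n(f,K).$$

Both infima are over non-random kernels of any order, shape and bandwidth, chosen with knowledge of $f$ and $n$. We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if also $B\lesssim A$. Constants are absolute unless stated otherwise.

**Theorem 1.** *For all $n\ge1$,*

$$\sup_f\frac{S_n(f)}{R_n(f)}\asymp n^{1/4}. \tag{2}$$

*More precisely:*

(i) *For every density $f$ and kernel $K$, the symmetric kernel $L=K+K^--K*K^-$ satisfies $R_n(f,L)\lesssim\sqrt n\,R_n(f,K)^2$. Hence $S_n(f)\lesssim\sqrt n\,R_n(f)^2$.*

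(ii) *For every $n$ and $\varepsilon\in[n^{-1/2},n^{-1/4}]$, there is an infinitely differentiable density $f$, depending on $n$ and $\varepsilon$, with $R_n(f)\lesssim\varepsilon$ and $S_n(f)\gtrsim\sqrt n\,\varepsilon^2$.*

(iii) *For each fixed $f$, $S_n(f)/R_n(f)=o(n^{1/4})$. For every positive sequence $\delta_n\to0$, the densities satisfying*

$$\limsup_{n\to\infty}\frac{S_n(f)}{\delta_n n^{1/4}R_n(f)}=\infty$$

*form a dense $G_\delta$ subset of the space of densities with the $L^1$ metric.*

**Proof.** *Step 1: the stochastic error.* Fix $f$ and $n$. For $u\in L^1$, put

$$q_u(y)=\frac1nE\Big(\sum_{j=1}^nu(y-X_j)^2\Big)^{1/2},\qquad W(u)=\int q_u .$$

Then $W$ is a translation-invariant norm which increases with $|u|$. The Cauchy–Schwarz and Minkowski inequalities give

$$n^{-1/2}\|u\|_1\le W(u)\le\|u\|_1,\qquad W(u*v)\le\|v\|_1W(u). \tag{3}$$

Since $q_u^2\le (u^2*f)/n$, Cauchy–Schwarz with the weight $1+y^2$ also gives

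$$W(u)^2\lesssim \frac{1+EX_1^2}{n}\int(1+t^2)u(t)^2dt. \tag{4}$$

We claim that, for every kernel,

$$R_n(f,K)\asymp\|K*f-f\|_1+W(K). \tag{5}$$

Write $R=R_n(f,K)$ and $D=E\|f_K-K*f\|_1$. By Jensen's inequality $\|K*f-f\|_1\le R$, so $D\le2R$.

First, $R\gtrsim n^{-1/2}$, a bound due to Devroye (1989). To see this, choose $\xi$ with $|\hat f(\xi)|=1/2$, and let $Y=n^{-1}\sum_j\exp(i\xi X_j)-\hat f(\xi)$. Then $E|Y|^2=3/(4n)$ and $E|Y|^4\lesssim n^{-2}$, so $E|Y|\gtrsim n^{-1/2}$ by Hölder's inequality. If $R\le1/4$, the bias bound forces $|\hat K(\xi)|\ge1/2$, and then $2R\ge D\ge E|Y|/2$.

Next, the Marcinkiewicz–Zygmund inequality states that $E|\sum Z_j|\asymp E(\sum Z_j^2)^{1/2}$ for independent centred variables. Apply it to $K(y-X_j)-K*f(y)$ and integrate over $y$. This gives

$$W(K)\lesssim D+n^{-1/2}(1+R)\lesssim R,\qquad D\lesssim W(K)+n^{-1/2}\|K\|_1\lesssim W(K),$$

which proves (5).

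We also need a variational description of $W$. Let $\theta(z,r)=z^2/(|z|+nr)$, with $\theta(0,0)=0$. For every integrable function $r\ge0$,

$$\iint f(x)\,\theta\big(u(t),q_u(x+t)\big)\,dx\,dt\le W(u), \tag{6}$$

$$W(u)\le\int r+2\iint f(x)\,\theta\big(u(t),r(x+t)\big)\,dx\,dt. \tag{7}$$

To prove these, fix $y$ and set $Z_j=|u(y-X_j)|$ and $T=(\sum Z_j^2)^{1/2}$, so that $ET=nq_u(y)$. Let $T'$ be $T$ with $Z_1$ omitted. By independence and Jensen's inequality,

$$ET=nE\frac{Z_1^2}{T}\ge nE\frac{Z_1^2}{Z_1+T'}\ge nE\frac{Z_1^2}{Z_1+ET}.$$

Integrating over $y$ gives (6). For (7), split each $Z_j$ at $\tau=nr(y)>0$:

$$ET\le nE[Z_11_{Z_1>\tau}]+\big(nE[Z_1^21_{Z_1\le\tau}]\big)^{1/2}\le\tau+2nE\frac{Z_1^2}{Z_1+\tau}.$$

The resulting bound is immediate when $\tau=0$. Integration gives (7).

*Step 2: reflecting a kernel.* We show that, if $0\le g\le f$ and $\int g\ge1/2$, then

$$W(u^-)\lesssim\sqrt n\,W(g)\,W(u)\qquad(u\in L^1). \tag{8}$$

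For $g(z)>0$ and $u(t)\ne0$, define

$$A(x,z)=\frac{g(z)}{g(z)+nq_g(x+z)},\qquad B(t,z)=\frac{|u(t)|}{|u(t)|+nq_u(t+z)}.$$

Let $\alpha(x)=\int g(z)A(x,z)\,dz$ and $\beta(t)=\int g(z)B(t,z)\,dz$. Both are positive. By (6) and $g\le f$,

$$\int f\alpha\le W(g),\qquad\int|u|\beta\le W(u). \tag{9}$$

We shall apply (7) to $u^-$ with

$$r(y)=\sqrt n\int q_g(y+v)q_u(v)\,dv,\qquad \int r=\sqrt n\,W(g)W(u).$$

Suppose that $\alpha(x),\beta(t)\le1/16$. By Markov's inequality, the set of $z$ with $A(x,z)\le8\alpha(x)$ and $B(t,z)\le8\beta(t)$ has $g$-mass at least $1/2-1/8-1/8=1/4$. On that set $A,B\le1/2$, so

$$nq_g(x+z)\ge\frac{g(z)}{16\alpha(x)},\qquad nq_u(t+z)\ge\frac{|u(t)|}{16\beta(t)}.$$

Therefore

$$r(x-t)=\sqrt n\int q_g(x+z)q_u(t+z)\,dz\ge\frac{|u(t)|}{1024\,n^{3/2}\alpha(x)\beta(t)}.$$

If instead $\alpha(x)$ or $\beta(t)$ exceeds $1/16$, we use $\theta(u(t),\cdot)\le|u(t)|$. In all cases,

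$$\theta\big(u(t),r(x-t)\big)\le|u(t)|\big[1024\sqrt n\,\alpha(x)\beta(t)+16\alpha(x)+16\beta(t)\big].$$

By (7) and (9),

$$W(u^-)\lesssim\sqrt n\,W(g)W(u)+W(g)\|u\|_1+W(u).$$

Now (3) gives $\|u\|_1\le\sqrt nW(u)$ and $1\le2\sqrt nW(g)$, which proves (8).

*Step 3: proof of* (i). Let $R=R_n(f,K)$. By (3) and (5), $W(K)\lesssim R$ and $1\le\|K\|_1\lesssim\sqrt nR$.

If $R\le1/2$, take $g=\min(f,|K*f|)$. Then $\int g\ge1-R\ge1/2$ and $W(g)\le W(K*f)\le W(K)$. Thus (8) yields $W(K^-)\lesssim\sqrt nR^2$. If $R>1/2$, the same bound follows from $W(K^-)\le\|K\|_1$. Consequently,

$$W(L)\le(1+\|K\|_1)W(K)+W(K^-)\lesssim\sqrt nR^2.$$

With $b=f-K*f$, we have $f-L*f=b-K^-*b$. Its $L^1$ norm is at most $(1+\|K\|_1)R\lesssim\sqrt nR^2$. Part (i) follows from (5).

*Step 4: a lower bound for symmetric kernels.* Fix a bounded function $g\ge0$ with $\gamma=\int g>0$. Let $f\ge g$ be a density, with odd part $f_{\rm odd}=(f-f^-)/2$. For every odd integrable $\psi$ with $|\psi|\le1$, we claim that

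$$S_n(f)\gtrsim\frac{\int f\psi}{1+\sqrt n\,\|f_{\rm odd}*\psi\|_2}. \tag{10}$$

Constants in this step depend on $g$ only.

Let $L$ be any symmetric kernel, with risk $R$, and set $\tau=n\|g\|_\infty W(L)/\gamma$. For each $t$, the mean of $nq_L(x+t)$ under the density $g(x)/\gamma$ is at most $\tau$. Since $\theta$ is convex and decreasing in its second argument, (6) and Jensen's inequality give

$$\int\frac{L^2}{|L|+\tau}\le\frac{W(L)}{\gamma}.$$

Put $L_1=L1_{|L|>\tau}$ and $L_2=L-L_1$. By (5), $\|L_1\|_1\lesssim R$ and $\|L_2\|_2\lesssim\sqrt nR$.

The function $L*(f-f_{\rm odd})$ is even, hence orthogonal to $\psi$. Also $\|f_{\rm odd}*\psi\|_\infty\le1$. It follows that

$$\int f\psi\le R+\int(L*f_{\rm odd})\psi=R-\int L\cdot(f_{\rm odd}*\psi)\le R+\|L_1\|_1+\|L_2\|_2\|f_{\rm odd}*\psi\|_2 .$$

This proves (10).

*Step 5: proof of* (ii). Here and in Section 3 we use van der Corput's lemma (Stein, 1993, ch. VIII). If a smooth real phase satisfies $|\Phi^{(k)}|\ge\Lambda$ on an interval, with $\Phi'$ monotone when $k=1$, then the integral of $\exp(i\Phi)$ over that interval has modulus at most $C_k\Lambda^{-1/k}$. Inserting an amplitude multiplies the bound by the sum of its supremum norm and total variation.

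Let $\mathcal B$ be the class of Schwartz densities with compactly supported Fourier transform. Fix $\varphi\in\mathcal B$; constants in this step may depend on it. Risks are unchanged by translating the density, so assume $\varphi(0)>0$. Fix a Schwartz kernel $J$ with $\hat J=1$ on the support of $\hat\varphi$, so that $J*\varphi=\varphi$. Fix also a nonzero, even, smooth, compactly supported $\eta$ with $0\le\eta\le\varphi/4$.

Set $a=\varepsilon/2\le1/2$ and $\rho=\sqrt n\,\varepsilon^2\le1$. Let $w(x)=\eta(x)\sin(\lambda x^3)$, and let $s$ be a smooth even density on $[-h,h]$, where $\lambda$ and $h\le1$ are to be chosen. Define

$$f=(1-a)\varphi+\rho w+as,\qquad K=J+\frac\rho a\,w. \tag{11}$$

Since $w$ is odd, $K$ is a kernel and $f\ge\varphi/4$ is a density. Moreover $\|f-\varphi\|_1\le\varepsilon+\rho$. By (4), uniformly in $\lambda$ and $h$,

$$W(K)\lesssim n^{-1/2}(1+\rho/a)\lesssim\varepsilon .$$

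The bias is

$$K*f-f=a(J*s-s)+w*\Big[\rho J+\frac\rho a\big((1-a)\varphi+\rho w\big)\Big]+\rho(w*s-w). \tag{12}$$

The first term has $L^1$ norm $\lesssim\varepsilon$.

Let $\lambda\to\infty$ with $n$ and $\varepsilon$ fixed. Van der Corput's lemma with $k=3$ gives $\|\hat w\|_\infty\to0$. By Plancherel's identity and the boundedness of the supports, $\|w*w\|_1\to0$, and $\|w*u\|_1\to0$ for every compactly supported $u\in L^2$. The latter extends to all $u\in L^1$ by approximation. So the second term of (12) tends to zero in $L^1$.

With $\psi=w/\|\eta\|_\infty$, we have at the same time

$$\|f_{\rm odd}*\psi\|_2\le\|f_{\rm odd}\|_2\|\hat\psi\|_\infty\to0,\qquad\int f\psi\to\frac{\rho\|\eta\|_2^2}{2\|\eta\|_\infty}.$$

Neither these quantities nor the second term of (12) depend on $h$. Choose $\lambda$ so large that this term has norm at most $\varepsilon$, and that (10), with $g=\varphi/4$, gives $S_n(f)\gtrsim\rho$. Then choose $h$ so small that $\|w*s-w\|_1\le\varepsilon$. By (5), $R_n(f,K)\lesssim\varepsilon$. Any one fixed choice of $\varphi$ proves (ii).

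*Step 6: proof of* (2) *and* (iii). Part (i) implies

$$S_n(f)/R_n(f)\lesssim n^{1/4}S_n(f)^{1/2}.$$

We have $S_n(f)\le2$, and $S_n(f)\to0$ by the universal $L^1$ consistency of kernel estimates (Devroye, 1983). This gives the upper bound in (2) and the first assertion of (iii). The lower bound in (2) is part (ii) with $\varepsilon=n^{-1/4}$.

A maximal coupling of the samples from two densities $f,f'$ gives

$$|R_n(f,K)-R_n(f',K)|\le(1+\|K\|_1)\|f-f'\|_1 .$$

Only kernels with risk at most 3 matter for either infimum, and these have $\|K\|_1\lesssim\sqrt n$. Hence $R_n$ and $S_n$ are continuous in $f$, and the sets

$$U_m=\{f:\ S_n(f)>m\,\delta_nn^{1/4}R_n(f)\text{ for some }n\ge m\}$$

are open.

Given $\varphi\in\mathcal B$ and $\rho\in(0,1]$, apply Step 5 with $\varepsilon=\rho^{1/2}n^{-1/4}$ and $n\ge\rho^{-2}$. The resulting density is within $\varepsilon+\rho$ of $\varphi$ and has $S_n/R_n\ge c_\varphi\rho^{1/2}n^{1/4}$, with $c_\varphi>0$. It therefore lies in $U_m$ for large $n$.

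Finally, $\mathcal B$ is dense, as is seen by convolving compactly supported densities with narrow members of $\mathcal B$. Thus every $U_m$ is dense, and Baire's theorem applied to $\bigcap_mU_m$ completes the proof. □

**Remark 1.** If some kernel attains the rate $n^{-\alpha}$, with $1/4<\alpha\le1/2$, then a symmetric kernel attains $n^{1/2-2\alpha}$. No better general guarantee is possible. At the parametric rate, symmetry costs only a constant. At the other end, an asymmetric kernel can have risk $O(n^{-1/4})$ while every symmetric kernel has risk above an absolute constant.

**Remark 2.** The kernel $L$ is a reflected version of the twicing kernel $2K-K*K$ of Stuetzle and Mittal (1979). Bounds like (6) and (7) are familiar for sums of independent variables; see Johnson and Schechtman (1989). Inequality (8) is modelled on the triangle inequality $|C||A-B|\le|A+C||B+C|$ for finite sets (Ruzsa, 1996). For its differential entropy version, see Kontoyiannis and Madiman (2014).

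**Remark 3.** The proof of (i) does not use the dimension. It holds on $\mathbb R^d$ with the same constant.

## 3. An explicit example with errors in variables

The kernel in (11) is built from the density that it estimates. We now show that a polynomial gain is also available when only the law of a recording error is known.

Suppose that each observation is the sum of a true value, with unknown distribution $G$ on $[-3,3]$, and an independent error with density

$$e(x)=\frac14\Big(|x|^{-1/2}+\operatorname{sgn}(x)\sin(x^{-2})\Big)1_{0<|x|\le1}. \tag{13}$$

The target is still the density $f=e*G$ of the observations. Let $\mathcal F$ be the class of all such densities. Table 1 summarises the result.

Table 1. Best worst-case $L^1$ risk over $\mathcal F$

| Estimators allowed | Exact order |
|---|---|
| All estimators | $n^{-1/4}$ |
| Non-random kernels | $n^{-1/4}$ |
| Non-random symmetric kernels | $n^{-1/5}$ |

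**Theorem 2.** *The minimax $L^1$ risk over $\mathcal F$, among all estimators, is of order $n^{-1/4}$. This rate is attained by the kernel in* (16), *which depends only on $e$ and $n$. For non-random symmetric kernels,*

$$\inf_{L=L^-}\ \sup_{f\in\mathcal F}R_n(f,L)\asymp S_n(e)\asymp n^{-1/5}.$$

**Proof.** *Step 1: the error density.* Write $e=s+w$, where $s$ and $w$ now denote the even and odd parts of (13). Then

$$\hat s(\xi)=\tfrac12|\xi|^{-1/2}\int_0^{|\xi|}v^{-1/2}\cos v\,dv.$$

The last integral converges as $|\xi|\to\infty$. Its local minima, at $|\xi|=3\pi/2+2\pi k$, increase with $k$. The first is at least $\frac43\sqrt{\pi/2}-2\sqrt{2/\pi}>0$, since $\cos v\ge1-2v/\pi$ on $[0,\pi/2]$. Hence $\hat s(\xi)\asymp(1+|\xi|)^{-1/2}$. Also $|\hat s'(\xi)|\lesssim(1+|\xi|)^{-1}$, because $xs(x)$ has bounded variation.

For $\hat w$, consider $\Phi(x)=x^{-2}+\xi x$ on $(0,1]$, with $|\xi|\ge1$. Below $2|\xi|^{-1/3}$ we have $\Phi''\gtrsim|\xi|^{4/3}$. Above that point, $\Phi'$ is monotone and $|\Phi'|\ge3|\xi|/4$. Van der Corput's lemma, with amplitudes $1$ and $x$, gives

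$$|\hat w(\xi)|+|\hat w'(\xi)|\lesssim(1+|\xi|)^{-2/3}. \tag{14}$$

Since $\hat s$ is real and $\hat w$ is imaginary, $|\hat e(\xi)|\asymp(1+|\xi|)^{-1/2}$.

Fix an even Schwartz kernel $V$ whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put $V_N(t)=NV(Nt)$. The functions $s1_{|x|>\ell}$ and $w1_{|x|>\ell}$ have total variations $O(\ell^{-1/2})$ and $O(\ell^{-2})$. The remainders have $L^1$ norms $O(\ell^{1/2})$ and $O(\ell)$. Taking $\ell=|t|$ and $\ell=|t|^{1/3}$ respectively gives

$$\|s(\cdot-t)-s\|_1\lesssim|t|^{1/2},\qquad\|w(\cdot-t)-w\|_1\lesssim|t|^{1/3}.$$

Therefore

$$\|V_N*s-s\|_1\lesssim N^{-1/2},\qquad\|V_N*w-w\|_1\lesssim N^{-1/3}. \tag{15}$$

*Step 2: the asymmetric kernel.* With $M=n^{1/2}$ and $N=n^{3/4}$, define

$$\hat K=\hat V_M+(\hat V_N-\hat V_M)\,\frac{\hat w}{\hat e}. \tag{16}$$

This function is smooth, compactly supported and Hermitian, and equals 1 at zero. So $K$ is a real Schwartz kernel. It satisfies

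$$K*e=V_M*s+V_N*w. \tag{17}$$

By (15), every $f=e*G$ has $\|K*f-f\|_1\le\|K*e-e\|_1\lesssim n^{-1/4}$.

By Step 1, $\hat w/\hat e$ and its derivative are $O((1+|\xi|)^{-1/6})$. Thus

$$\int(1+t^2)K(t)^2dt\asymp\int\big(|\hat K|^2+|\hat K'|^2\big)\lesssim M+N^{2/3}=2\sqrt n .$$

Now (4) and (5) give $\sup_{\mathcal F}R_n(f,K)\lesssim n^{-1/4}$.

*Step 3: symmetric kernels.* By (4), (5) and (15), for any $N\ge1$ the kernel $V_N$ has risk $\lesssim N^{-1/3}+(N/n)^{1/2}$ throughout $\mathcal F$. Taking $N=n^{3/5}$ gives the upper bound $n^{-1/5}$.

For the lower bound, let $\ell=n^{-1/5}$ and $\psi=4w1_{|x|\le\ell}$. Then

$$\int e\psi=\tfrac12\int_0^\ell\sin^2(x^{-2})\,dx\gtrsim\ell,$$

because this quantity is positive and equals $\ell/4+O(\ell^3)$. If $|\xi|\le\ell^{-3}$, then $|\Phi'|\ge\ell^{-3}$ on $(0,\ell]$, so $|\hat\psi(\xi)|\lesssim\ell^3$. If $|\xi|>\ell^{-3}$, then $|\hat w(\xi)|\lesssim\ell^2$ by (14). Plancherel's identity gives

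$$\|w*\psi\|_2^2\lesssim\ell^6\|w\|_2^2+\ell^4\|\psi\|_2^2\lesssim\ell^5=1/n .$$

Thus (10), with $g=\min(e,1)$, yields $S_n(e)\gtrsim n^{-1/5}$. Since $e\in\mathcal F$, both assertions about symmetric kernels follow.

*Step 4: arbitrary estimators.* Fix a smooth $b$ supported in $[0,1]$, with $\int b=0$ and $\|b\|_\infty=1/12$. Let $m=\lceil\sqrt n\,\rceil$ and $b_k(x)=b(mx-k)$ for $0\le k<m$. For $\sigma\in\{0,1\}^m$, define

$$f_\sigma=e*\Big(\tfrac16 1_{[-3,3]}+\sum_k\sigma_kb_k\Big)\in\mathcal F .$$

We have $f_\sigma\ge1/12$ on $[-2,2]$, which contains the support of each $e*b_k$. If $\sigma$ and $\sigma'$ differ only in coordinate $k$, then

$$\chi^2(f_\sigma,f_{\sigma'})\le12\|e*b_k\|_2^2\lesssim m^{-2}\int\frac{|\hat b(v)|^2}{|v|}\,dv\lesssim\frac1n .$$

The Kullback–Leibler divergences between neighbouring sample laws are therefore bounded. Under this condition, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that every estimator of $\sigma$ has worst-case expected Hamming error $\gtrsim m$.

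Now let $\sigma,\sigma'$ be at Hamming distance $d$, and put $\Delta=\sum_k(\sigma_k-\sigma_k')b_k$. Then $\|\Delta\|_2^2\asymp d/m$ and $\|\Delta'\|_2\lesssim m\|\Delta\|_2$. So at least half of $\int|\hat\Delta|^2$ comes from a range $|\xi|\le Cm$. Since $|\Delta|\le1$ and $w$ is odd,

$$\|f_\sigma-f_{\sigma'}\|_1\ge\int(e*\Delta)\Delta=\frac1{2\pi}\int\hat s\,|\hat\Delta|^2\gtrsim m^{-3/2}d .$$

Replacing any density estimate by the nearest $f_\sigma$ at most doubles its error on this family. Its worst-case risk is thus $\gtrsim m^{-1/2}\asymp n^{-1/4}$. □

**Remark 4.** Identity (17) explains the gain. A symmetric kernel applies the same filter separately to the even and odd parts of a density. An asymmetric kernel can turn one part into the other. Here it rebuilds the fine oscillations of $w$ from the pole of $s$, which is easier to see in the data. Division by $\hat e$ is the device behind deconvolution kernels (Stefanski and Carroll, 1990), although our target is $e*G$ rather than $G$.

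## 4. The supremum norm

For bounded densities and bounded kernels, define $R_n^\infty(f)$ and $S_n^\infty(f)$ as in Section 2, with the risk $E\|f_K-f\|_\infty$.

**Theorem 3.** *For every $n\ge1$, with the supremum taken over bounded densities,*

$$\frac n{32}\le\sup_f\frac{S_n^\infty(f)}{R_n^\infty(f)}\le36n .$$

**Proof.** *Upper bound.* A wide uniform kernel shows that $S_n^\infty(f)\le\|f\|_\infty$. Let $K$ have risk $R$. Replacing $X_1$ by an independent copy $X'$ gives

$$E\|K(\cdot-X_1)-K(\cdot-X')\|_\infty\le2nR.$$

Average over $X'$ and use $\|K*f-f\|_\infty\le R$ to obtain $E\|K-f(\cdot+X_1)\|_\infty\le3nR$. Hence $D=f(\cdot+X_1)-f(\cdot+X')$ satisfies $d:=E\|D\|_\infty\le6nR$.

Since $Ef(y+X'-X_1)\le\|f\|_2^2$ for all $y$, we have $d\ge\|f\|_\infty-\|f\|_2^2$. Since $\|D\|_1\le2$, we also have

$$d\ge\tfrac12E\|D\|_2^2=\|f\|_2^2-\frac1{2\pi}\int|\hat f|^4 .$$

The sharp Hausdorff–Young inequality (Beckner, 1975) bounds $(2\pi)^{-1}\int|\hat f|^4$ by $(4/\sqrt{27})\|f\|_{4/3}^4$. By Hölder's inequality, this is at most $\frac45\|f\|_2^2$. Thus $\|f\|_2^2\le5d$, and $\|f\|_\infty\le6d\le36nR$.

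*Lower bound.* Let $A=\{\pm4^k:1\le k\le n^4\}$. Four signed powers of 4 can sum to zero only by cancelling in pairs. So each nonzero number has at most two representations as a difference of elements of $A$.

Let $p$ be the uniform density on $A+[-1/n,1/n]$, let $u(t)=\max(1-|t|,0)$, and let $H=1/(2n^2)$. Define

$$f=(1-H)p+Hu(\cdot-2),\qquad K_0(t)=H\sum_{a\in A}u(t-2+a).$$

Then $p\le H/n$, $f\le2H$ and $0\le K_0\le H$.

With probability at least $1-2/n$, all observations come from $p$ and have the form $X_j=a_j+z_j$, with distinct $a_j\in A$ and $|z_j|\le1/n$. In that case

$$f_{K_0}(y)=\frac Hn\sum_j\sum_{a\in A}u\big(y-2-z_j-(a_j-a)\big).$$

The terms with $a=a_j$ reproduce $Hu(y-2)$ to within $H/n$. Each nonzero value of $a_j-a$ occurs at most twice. Terms with different values of $a_j-a$ do not overlap, since these values are multiples of 4. So the error is at most $3H/n$ on this event, and it never exceeds $2H$. Adding to $K_0$ a function bounded in modulus by $H/n$ makes its integral 1. This gives $R_n^\infty(f)\le8H/n$.

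Now let $L$ be symmetric. Condition on all observations coming from $p$, an event of probability at least $1/2$. Since $p$ is even, $f_L$ and its reflection have the same conditional law. Hence $\|f_L-f\|_\infty$ and $\|f_L-f^-\|_\infty$ have the same conditional mean. Their sum is at least $\|f-f^-\|_\infty=H$, so $S_n^\infty(f)\ge H/4$. □

## 5. Concluding comments

The largest factor that asymmetry can gain is exactly 1 for the IMSE, of order $n^{1/4}$ for the $L^1$ risk, and of order $n$ for the supremum norm. The suggestion of Abadir and Lawford (2004) that asymmetric errors call for asymmetric kernels therefore depends on the loss. Under $L^1$ loss, Theorem 2 shows that it can matter even for the rate of convergence.

The upper bounds in Theorems 1 and 3 cover their cubic kernel, but our examples do not show that the cubic is useful. They rely on signed kernels whose shape changes with $n$, and on much more information than the direction of skewness. Theorem 2 uses the error law, while the extremal examples in Theorems 1 and 3 use the density itself. We have not treated kernels or bandwidths chosen from the data, nor found the order of the largest gain in $L^p$ for $p\notin\{1,2,\infty\}$.

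## References

Abadir, K.M., Lawford, S., 2004. Optimal asymmetric kernels. Economics Letters 83, 61–68.

Beckner, W., 1975. Inequalities in Fourier analysis. Annals of Mathematics 102, 159–182.

Bouezmarni, T., Scaillet, O., 2005. Consistency of asymmetric kernel density estimators and smoothed histograms with application to income data. Econometric Theory 21, 390–412.

Chen, S.X., 2000. Probability density function estimation using gamma kernels. Annals of the Institute of Statistical Mathematics 52, 471–480.

Cline, D.B.H., 1988. Admissible kernel estimators of a multivariate density. Annals of Statistics 16, 1421–1427.

Devroye, L., 1983. The equivalence of weak, strong and complete convergence in $L_1$ for kernel density estimates. Annals of Statistics 11, 896–904.

Devroye, L., 1988. Asymptotic performance bounds for the kernel estimate. Annals of Statistics 16, 1162–1179.

Devroye, L., 1989. A universal lower bound for the kernel estimate. Statistics and Probability Letters 8, 419–423.

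Johnson, W.B., Schechtman, G., 1989. Sums of independent random variables in rearrangement invariant function spaces. Annals of Probability 17, 789–808.

Kontoyiannis, I., Madiman, M., 2014. Sumset and inverse sumset inequalities for differential entropy and mutual information. IEEE Transactions on Information Theory 60, 4503–4514.

Mynbaev, K., Martins-Filho, C., 2016. Reducing bias in nonparametric density estimation via bandwidth dependent kernels: $L_1$ view. arXiv:1611.10203.

Ruzsa, I.Z., 1996. Sums of finite sets. In: Number Theory: New York Seminar 1991–1995. Springer, New York, pp. 281–293.

Stefanski, L.A., Carroll, R.J., 1990. Deconvoluting kernel density estimators. Statistics 21, 169–184.

Stein, E.M., 1993. Harmonic Analysis. Princeton University Press, Princeton.

Stuetzle, W., Mittal, Y., 1979. Some comments on the asymptotic behavior of robust smoothers. In: Gasser, T., Rosenblatt, M. (Eds.), Smoothing Techniques for Curve Estimation. Springer, Berlin, pp. 191–195.

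Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

Watson, G.S., Leadbetter, M.R., 1963. On the estimation of the probability density, I. Annals of Mathematical Statistics 34, 480–491.
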